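\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{reduction}{Reduction}

\newcommand{\PW}{\textup{PW}}
\newcommand{\PWPC}{\textup{PW-PC}}
\newcommand{\NP}{\textup{NP}}
\newcommand{\PTIME}{\textup{P}}
\newcommand{\rot}{\operatorname{rot}}

\title{A Single Reduction for Possible Winners on Partial Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Possible Winner} (\PW) problem asks whether incomplete votes can be completed so that a given candidate wins. Chakraborty and Kolaitis proved that, for every pure positional scoring rule except plurality and veto, this problem is \NP-complete even on partial chains, that is, when each voter ranks some of the candidates and says nothing about the others. Their proof divides the rules into three families, gives a reduction for each, and relies on a general lemma for realising prescribed scores. We prove the same theorem by one short reduction from \textsc{3-Dimensional Matching}. The reduction looks only at the last three places where the scoring vector decreases, and it needs no score-realisation lemma. It applies to every polynomial-time computable positional scoring rule, pure or not, whose vectors differ from those of plurality and veto from some length on.
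\end{abstract}

\section{Introduction}
A voting rule expects a full ranking of the candidates from each voter, but voters often supply less. Konczak and Lang \cite{KL} called a candidate a \emph{possible winner} if the missing comparisons can be filled in so that this candidate wins. The complexity of the corresponding decision problem, \PW, is known for all pure positional scoring rules from the work of Xia and Conitzer \cite{XC}, Betzler and Dorn \cite{BD}, and Baumeister and Rothe \cite{BR}. Plurality and veto are tractable, and every other such rule gives an \NP-complete problem.

Chakraborty and Kolaitis \cite{CK} showed that the hardness survives when every vote is a \emph{partial chain}, a ranking of a subset of the candidates. They treat $2$-valued rules, $p$-valued rules with $p\geq 3$, and unbounded rules by separate reductions. The last two reductions search for a scoring vector with a long constant block or with many distinct values, branch on what is found, and pad the election with dummy candidates. All three use a lemma that builds total votes with prescribed score differences. We know of no simpler earlier proof of their theorem.

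\paragraph{Summary of results}
We reprove the theorem of \cite{CK} in full, using one reduction built from a gadget with two cases. The only outside result needed is the \NP-completeness of \textsc{3-Dimensional Matching}. Two ideas account for the saving.
\begin{itemize}
\item The candidates omitted from a vote start at the bottom, and the distinguished candidate stands at the third-last decrease of the scoring vector, if there is one. In a winning completion, nobody can climb past this position. The rest of the vector is therefore irrelevant, and bounded and unbounded rules need not be told apart.
\item The total votes are cyclic shifts of completions of the gadget itself. They ensure that the distinguished candidate wins only if \emph{all} candidates tie. One identity then replaces the score-realisation lemma and the score computations.
\end{itemize}
Purity is used only to show that all sufficiently long scoring vectors differ from those of plurality and veto, so the proof also covers non-pure rules with that property. Section~\ref{sec:beyond}, which the main proof does not need, treats unique winners and votes that omit at most one candidate.

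\section{Preliminaries and Earlier Work}

\paragraph{Voting profiles}
Let $C$ be a set of $m\geq 2$ candidates. A \emph{vote} is a strict partial order on $C$, and a \emph{profile} is a finite list of votes. A \emph{completion} of a vote is a total order on $C$ that contains it. A profile is completed by completing each of its votes. Positions in a total order run from $1$ (the top, most preferred) to $m$ (the bottom).

\paragraph{Voting rules}
A \emph{scoring vector} is a tuple $\mathbf{s}=(s_1,\dots,s_m)$ of non-negative integers with $s_1\geq\dots\geq s_m$ and $s_1>s_m$. A total order $T$ gives $s_p$ points to the candidate in position $p$. We write $\sigma(T)\in\mathbb{Z}^C$ for the resulting vector of scores, and extend $\sigma$ to profiles of total orders by summation. The \emph{winners} are the candidates of maximum score.

A \emph{positional scoring rule} provides a scoring vector $\mathbf{s}_m$ of each length $m\geq2$. As in \cite{BD,CK}, we always assume that $\mathbf{s}_m$ is computable in time polynomial in $m$. We identify vectors that differ by a positive factor and an additive constant, since they elect the same winners. A rule is \emph{pure} if each $\mathbf{s}_{m+1}$ arises by inserting one entry into $\mathbf{s}_m$. \emph{Plurality} has the vectors $(1,0,\dots,0)$, which are those with $s_2=s_m$. \emph{Veto} has the vectors $(1,\dots,1,0)$, which are those with $s_1=s_{m-1}$.

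\paragraph{Possible winners}
For a fixed rule $r$, an instance of \PW\ consists of a set $C$, a profile on $C$, and a candidate $c\in C$. The question is whether $c$ is a winner in some completion. The problem is in \NP, because a completion can be guessed and scored in polynomial time. The \emph{unique-winner variant} requires $c$ to be the only winner.

\begin{theorem}[Classification Theorem \cite{XC,BD,BR}]\label{thm:class}
Both variants of \PW\ are in \PTIME\ for plurality and veto, and are \NP-complete for every other pure positional scoring rule.
\end{theorem}

We do not use Theorem~\ref{thm:class}; its hardness statements follow from the results below. Dey and Misra \cite{DM} gave shorter hardness proofs for a subclass of the pure rules, the \emph{smooth} rules, with votes that need not be partial chains. Chevaleyre et al.\ \cite{CLMMX} studied partial chains that all omit the same candidates, and found a scoring rule for which one omitted candidate already gives hardness.

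Several ingredients of our proof are borrowed. Encoding a triple by a candidate who moves past others goes back to \cite{XC}. Cyclic shifts are used to balance scores in \cite{XC,BD}, and our averaging argument is a form of the \emph{tightness} argument of \cite{BD}. The choice of source problem and the two shapes of partial chain follow \cite{CK}. Specifically, Case~2 of Lemma~\ref{lem:gadget} is essentially their gadget for $2$-valued rules. Case~1 is their gadget for $p$-valued rules, run upwards from the bottom and guarded by the distinguished candidate.

\section{Complexity of PW on Partial Chains}\label{sec:main}

\begin{definition}
A vote is a \emph{partial chain} if it totally orders a non-empty subset of $C$ and makes no other comparisons. The candidates outside this subset are \emph{omitted}. The problem \PWPC\ is \PW\ restricted to profiles of partial chains.
\end{definition}

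In particular, total orders are partial chains. Our goal is the following theorem.

\begin{theorem}[Chakraborty and Kolaitis \cite{CK}]\label{thm:main}
\PWPC\ is \NP-complete for every pure positional scoring rule that is neither plurality nor veto.
\end{theorem}

We prove it in a slightly more general form.

\begin{definition}
A scoring vector $(s_1,\dots,s_m)$ is \emph{proper} if $s_2>s_m$ and $s_1>s_{m-1}$, that is, if it is neither the plurality vector nor the veto vector.
\end{definition}

\begin{theorem}\label{thm:general}
Let $r$ be a positional scoring rule, and suppose there is an $m_0$ such that $\mathbf{s}_m$ is proper for all $m\geq m_0$. Then \PWPC\ w.r.t.\ $r$ is \NP-complete, even if every vote omits at most two candidates.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:general}]
Since the rule is not plurality, in one of its vectors the second entry exceeds the last. Since it is not veto, in one of its vectors the first entry exceeds the second-last. Inserting an entry cannot decrease the first or second entry, and cannot increase the last or second-last. By purity, both inequalities hold in all sufficiently long vectors.
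\end{proof}

\subsection{Proof outline of Theorem~\ref{thm:general}}

\paragraph{\NP-complete problem used}
Let $X=\{x_1,\dots,x_q\}$, $Y=\{y_1,\dots,y_q\}$ and $Z=\{z_1,\dots,z_q\}$ be disjoint sets, with $q\geq1$. A \emph{perfect matching} is a set of $q$ triples from $X\times Y\times Z$ that together contain all $3q$ elements. \textsc{3-Dimensional Matching} (3DM) asks whether a given set $S\subseteq X\times Y\times Z$ contains a perfect matching. It is \NP-complete \cite[Problem SP1]{GJ}.

\paragraph{Main steps}
Fix an instance of 3DM and a number $m\geq\max(3q+2,m_0)$, and let $\mathbf{s}=\mathbf{s}_m$. The set $C$ consists of the elements of $X\cup Y\cup Z$, the distinguished candidate $c$, an auxiliary candidate $g$, and $m-3q-2$ further candidates with no special role.

We first give each triple $t$ a partial chain with two designated completions: $A_t$ means that $t$ is not chosen, and $B_t$ means that it is. Switching from $A_t$ to $B_t$ on the triples of a perfect matching changes the scores by a vector $D$ that is the same for all perfect matchings. We then add total votes so that $c$ wins exactly when the scores change by $D$.

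\subsection{A partial chain for each triple}

Call a position $p<m$ a \emph{step} if $s_p>s_{p+1}$.

\begin{lemma}\label{lem:gadget}
There are numbers $\alpha,\beta,\gamma>0$ and $\eta\geq0$, depending only on $\mathbf{s}$, for which the following holds. For each $t=(x,y,z)\in X\times Y\times Z$, one can construct in polynomial time a partial chain $P_t$ that omits at most two candidates, and completions $A_t$ and $B_t$ of $P_t$, such that, with gains and losses of points measured against $A_t$:
\begin{enumerate}
\item[(a)] In $B_t$, candidate $x$ gains $\alpha$, $y$ loses $\beta$, $z$ loses $\gamma$, $g$ gains $\eta$, and no other score changes.
\item[(b)] Candidate $c$ does not gain in any completion of $P_t$.
\item[(c)] In a completion of $P_t$ in which $c$ does not lose, either no score changes, or $y$ loses exactly $\beta$ and no score outside $\{x,y,z,g\}$ changes.
\end{enumerate}
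\end{lemma}

\begin{proof}
Let $k$ be the last step, and let $\beta=s_k-s_{k+1}$. Positions of $A_t$ not specified below are filled arbitrarily with the remaining candidates. Table~\ref{tab:examples} shows examples.

\medskip\noindent\textbf{Case 1. There are at least two steps.}
Let $j$ be the second-last step, and let $\gamma=s_j-s_{j+1}$. In $A_t$, put $z,y,x$ in positions $j,k,m$, respectively. If there is a third-last step, put $c$ there. Obtain $P_t$ by omitting $x$.

A completion moves $x$ to some position $p$ and pushes the candidates in positions $p,\dots,m-1$ down by one. Thus the candidates who lose are exactly those whom $A_t$ places at steps $\geq p$. Only $x$ can gain, and it gains what they lose. This proves (b).

If $c$ does not lose, then every step before $j$ is smaller than $p$, so only $y$ and $z$ can lose. For $p>k$ no score changes, and for $p\leq k$ candidate $y$ loses $\beta$. This proves (c). The completion $B_t$ with $p=j$ satisfies (a), with $\alpha=\beta+\gamma$ and $\eta=0$.

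\medskip\noindent\textbf{Case 2. The only step is $k$.}
Since $\mathbf{s}$ is proper, $2\leq k\leq m-2$. In $A_t$, put $z,y,g,x$ in positions $k-1,k,m-1,m$, respectively. Obtain $P_t$ by omitting $x$ and $g$.

Scores depend only on which candidates hold the top $k$ positions. If neither $x$ nor $g$ enters these positions, no score changes. If exactly one enters, it displaces $y$. If both enter, they displace $y$ and $z$. Each entering candidate gains $\beta$, each displaced candidate loses $\beta$, and nobody else is affected. This proves (b) and (c). The completion $B_t$ that begins with $x\succ g$ satisfies (a), with $\alpha=\gamma=\eta=\beta$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{cclll}
\toprule
Scoring vector & Case & $P_t$ & $A_t$ & $B_t$\\
\midrule
$(4,3,2,1,0)$ & 1 & $g\succ c\succ z\succ y$ & $g\succ c\succ z\succ y\succ x$ & $g\succ c\succ x\succ z\succ y$\\
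$(2,1,1,1,0)$ & 1 & $z\succ c\succ g\succ y$ & $z\succ c\succ g\succ y\succ x$ & $x\succ z\succ c\succ g\succ y$\\
$(1,1,0,0,0)$ & 2 & $z\succ y\succ c$ & $z\succ y\succ c\succ g\succ x$ & $x\succ g\succ z\succ y\succ c$\\
\bottomrule
\end{tabular}
\caption{The votes of Lemma~\ref{lem:gadget} on five candidates.}
\label{tab:examples}
\end{table}

Let $D\in\mathbb{Z}^C$ have the value $\alpha$ on $X$, $-\beta$ on $Y$, $-\gamma$ on $Z$, $q\eta$ at $g$, and $0$ elsewhere. By (a),
\begin{equation}\label{eq:D}
\sum_{t\in M}\bigl(\sigma(B_t)-\sigma(A_t)\bigr)=D
\qquad\text{for every perfect matching } M\subseteq X\times Y\times Z .
\end{equation}

\subsection{Hardness of PW-PC}

For a total order $T=a_1\succ\dots\succ a_m$, let $\rot(T)$ be the profile of its $m-1$ other cyclic shifts,
\[
a_{i+1}\succ\dots\succ a_m\succ a_1\succ\dots\succ a_i \qquad (1\leq i<m).
\]
In $T$ and $\rot(T)$ together, every candidate holds every position once. Writing $N=s_1+\dots+s_m$, and $\mathbf{1}$ for the all-ones vector, we get
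\begin{equation}\label{eq:rot}
\sigma(\rot(T))=N\mathbf{1}-\sigma(T).
\end{equation}

\begin{reduction}\label{red}
Let $M_0=\{(x_i,y_i,z_i):1\leq i\leq q\}$. This is a perfect matching, though it need not be contained in $S$. The \PWPC\ instance is $(C,\mathbf{V},c)$, where $\mathbf{V}$ consists of
\begin{enumerate}
\item the partial chain $P_t$ and the votes $\rot(A_t)$, for each $t\in S$;
\item the total order $A_t$ and the votes $\rot(B_t)$, for each $t\in M_0$.
\end{enumerate}
\end{reduction}

A completion $\mathbf{U}$ of $\mathbf{V}$ amounts to a choice of a completion $U_t$ of $P_t$ for each $t\in S$. Put $\Delta_t=\sigma(U_t)-\sigma(A_t)$ and $\lambda=(|S|+q)N$. By \eqref{eq:rot}, and by \eqref{eq:D} applied to $M_0$,
\begin{equation}\label{eq:score}
\sigma(\mathbf{U})=\lambda\mathbf{1}+\sum_{t\in S}\Delta_t-D .
\end{equation}
There are $m(|S|+q)$ votes, each distributing $N$ points, so the average score of a candidate is always $\lambda$.

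\begin{lemma}\label{lem:correct}
Candidate $c$ is a possible winner of $\mathbf{V}$ if and only if $S$ contains a perfect matching.
\end{lemma}

\begin{proof}
Let $M\subseteq S$ be a perfect matching. Choose $U_t=B_t$ for $t\in M$, and $U_t=A_t$ otherwise. By \eqref{eq:D} and \eqref{eq:score}, every candidate scores $\lambda$, so $c$ is a winner.

Conversely, let $c$ be a winner in a completion $\mathbf{U}$. By \eqref{eq:score}, (b) and $D(c)=0$, the score of $c$ is at most the average $\lambda$. Since it is also the maximum, every candidate scores $\lambda$. Hence
\[
\sum_{t\in S}\Delta_t=D .
\]
In coordinate $c$, the terms on the left are non-positive and sum to $0$. So $c$ loses in no $U_t$, and (c) applies to all of them. Let $M=\{t\in S:\Delta_t\neq0\}$.
\begin{enumerate}
\item For each $t\in M$, the $Y$-coordinates of $\Delta_t$ sum to $-\beta$, by (c). Those of $D$ sum to $-q\beta$. Therefore $|M|=q$.
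\item Each $e\in X\cup Y\cup Z$ has $D(e)\neq0$, so $\Delta_t(e)\neq0$ for some $t\in M$. By (c), the triple $t$ contains $e$.
\end{enumerate}
Thus $M$ is a perfect matching.
\end{proof}

With $m=\max(3q+2,m_0)$, Reduction~\ref{red} runs in polynomial time, and every vote omits at most two candidates. As \PWPC\ is in \NP, Lemma~\ref{lem:correct} completes the proof of Theorem~\ref{thm:general}, and hence of Theorem~\ref{thm:main}.

\section{Beyond the Main Theorem}\label{sec:beyond}

\subsection{One omitted candidate}

The two cases of Lemma~\ref{lem:gadget} reflect a difference between the rules themselves. Unless $\PTIME=\NP$, the second omitted candidate in Case~2 cannot be avoided.

\begin{proposition}\label{prop:one}
Let $r$ be a pure positional scoring rule, and restrict \PWPC\ to profiles in which each vote omits at most one candidate. This problem is \NP-complete if some vector of $r$ has at least three distinct values, and is in \PTIME\ otherwise.
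\end{proposition}

\begin{proof}
If one vector has at least three distinct values, then by purity so do all longer ones. These vectors are proper and fall under Case~1, which omits one candidate.

Otherwise we follow the flow algorithm for plurality in \cite{BD}. We may assume that the vector consists of $k$ ones followed by zeros, where $1\leq k<m$. A vote that omits $a$ gives a point to each of its first $k-1$ ranked candidates. Its remaining point goes, as we choose, to $a$ or to its $k$th ranked candidate. Giving this point to $c$ whenever possible does no harm, and fixes the score of $c$. If some candidate is already ahead of $c$, reject. If not, we must assign each undecided vote to one of its two options, without giving any candidate more points than it trails $c$ by. This is a bipartite matching problem with capacities, solvable by maximum flow.
\end{proof}

\subsection{Unique winners}

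\begin{proposition}\label{prop:unique}
Under the hypothesis of Theorem~\ref{thm:general}, the unique-winner variant of \PWPC\ is \NP-complete, even if every vote omits at most two candidates.
\end{proposition}

\begin{proof}
Take $m=\max(3q+3,m_0)$, and let $w$ be a candidate outside $X\cup Y\cup Z\cup\{c,g\}$. Choose a step $p$ that minimises $\varepsilon=s_p-s_{p+1}$. Let $T$ be a total order with $w,c$ in positions $p,p+1$, and let $T'$ be $T$ with these two exchanged. Add $T'$ and $\rot(T)$ to $\mathbf{V}$. The new votes give $N+\varepsilon$ points to $c$, $N-\varepsilon$ to $w$, and $N$ to everyone else. If $S$ contains a perfect matching, they break the tie of Lemma~\ref{lem:correct} in favour of $c$.

Conversely, let $c$ be the unique winner in a completion, and put $E=\sum_{t\in S}\Delta_t-D$. The entries of $E$ sum to $0$, and $E(a)<E(c)+\varepsilon$ for all $a\notin\{c,w\}$. Also $E(w)\leq0$, since only omitted candidates can gain. If $c$ lost in some $U_t$, then $E(c)\leq-\varepsilon$, and the entries of $E$ would have a negative sum. So $c$ loses nowhere, $E(c)=0$, and every entry of $E$ is less than $\varepsilon$.

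In Case~2 of Lemma~\ref{lem:gadget}, all entries of $E$ are multiples of $\beta=\varepsilon$, so none is positive. Then $c$ wins the corresponding completion of $\mathbf{V}$, and Lemma~\ref{lem:correct} gives a perfect matching.

In Case~1, let $M$ be the set of triples $t=(x,y,z)\in S$ for which $z$ loses in $U_t$. Since $\varepsilon\leq\min(\beta,\gamma)$, each element of $Y\cup Z$ must lose somewhere. So $M$ covers $Z$, and $|M|\geq q$. An element $x\in X$ gains $\alpha=\beta+\gamma$ from each of its triples in $M$, gains $\beta$ from each of its other triples with $\Delta_t\neq0$, and is otherwise unaffected. Its total gain is less than $\alpha+\varepsilon\leq\alpha+\beta$, so it lies in at most one triple of $M$. Hence $|M|=q$ and $M$ covers $X$. The same bound now forces $\Delta_t=0$ for $t\notin M$, so $M$ also covers $Y$.
\end{proof}

\section{Concluding Remarks}

\begin{table}[ht]
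\centering
\begin{tabular}{lll}
\toprule
 & Proof in \cite{CK} & Proof in Section~\ref{sec:main}\\
\midrule
Reductions from 3DM & three & one\\
Layouts of the partial chain & five & two\\
Choice of the length $m$ & depends on the block structure & $\max(3q+2,m_0)$\\
Total votes & general score-realisation lemma & cyclic shifts of $A_t$ and $B_t$\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares the two proofs. We have shown the following.
\begin{itemize}
\item One reduction proves that \PWPC\ is \NP-complete for all pure positional scoring rules except plurality and veto. With Proposition~\ref{prop:unique}, it also gives all the hardness statements of Theorem~\ref{thm:class}.
\item Among these rules, one omitted candidate per vote suffices for hardness when some vector has at least three distinct values. For the others, two suffice and, unless $\PTIME=\NP$, two are needed.
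\end{itemize}
Theorem~\ref{thm:general} does not address non-pure rules that return to the plurality or veto vector infinitely often. It would also be interesting to know whether forcing a tie among all candidates shortens the hardness proofs for other kinds of incomplete votes, such as truncated ballots and partitioned preferences.

\end{document}
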